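\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\out}{\operatorname{out}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\capa}{\operatorname{cap}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Cut-balanced core ranking: One ranking for all hidden communities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Centrality rankings tend to fill their top positions from the densest communities of a graph. Mukherjee and Zhang proposed relative centrality to correct this bias without knowing the communities. They analyzed it in a two-community block model and left open the best tradeoff between balancedness and core prioritization. We determine this tradeoff on every weighted directed graph, when imbalance is measured against cut size and prioritization is measured by an arbitrary initial centrality.

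Call a random ranking $\lambda$-balanced if each prefix contains, in expectation, a proportional share of \emph{every} vertex set, up to $\lambda$ times the weight leaving the set. We show that one such ranking, computable in polynomial time, prioritizes central vertices at least as well as every other, for all prefix lengths and all centrality thresholds at once. On every set of inner expansion at least $1/\lambda$, it misses in expectation at most $\lambda$ vertices per unit of outgoing weight, compared with an oracle that knows the set. The constant is optimal, and the bound does not depend on the number or the sizes of the communities.

In undirected graphs, the same computation recovers the communities at a constant gap between inner and outer conductance, provided that their centrality distributions differ enough. Finally, on $\kappa$-edge-connected undirected graphs, a deterministic ranking achieves the same prioritization with balance parameter $(1+\eta)\lambda+O(\eta^{-2}\log n/\kappa)$. The logarithm is necessary.
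\end{abstract}

\section{Introduction}

Many graphs have both communities and a core-periphery structure, and the interaction of the two is not well understood~\cite{YS23}. Mukherjee and Zhang~\cite{MZ24} studied graphs in which each community has its own core, and called this a multi-core-periphery structure with communities ($\mathsf{MCPC}$). In their single-cell experiments the cores are easier to cluster than the whole graph. It is therefore useful to rank the vertices so that the cores come first.

The difficulty is that a centrality measure can be informative inside each community and still be incomparable across communities. The top of the ranking may then omit a community altogether. If the communities were known, we would replace the centrality of each vertex by its percentile in its own community. But the ranking is meant to help find the communities, so it has to be computed without them.

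Relative centrality~\cite{MZ24} addresses this by comparing each vertex with its neighbors. Its guarantee is proved for a random graph with two communities, four equal blocks, out-degree $k=\omega(\log n)$, and an $o(1/k)$ fraction of inter-core edges. Different versions of the method trade balancedness against core prioritization. Finding the best version, and achieving higher balancedness, are among the open problems of~\cite{MZ24}.

In this paper we ask how well a ranking can do on an arbitrary graph. Since we do not know which sets are communities, we protect all $2^n$ sets, each according to how well it is separated from the rest. It turns out that these requirements have a single best solution.

\subsection{Contributions}

\begin{enumerate}
\item We define cut-balanced rankings and give an algorithm, B-Rank, that is optimal among them on every input.
\item We show that B-Rank approximates the within-community percentile on every well-connected community with a small boundary, with an optimal error bound.
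\item We show that differences in centrality between such communities can be used to recover them.
\item We determine the worst-case cost of making the ranking deterministic in undirected graphs.
\end{enumerate}

We describe each of these below and then discuss earlier work.

\textbf{1. An optimal balanced ranking.} We require the top $c$-fraction of a random ranking to contain, in expectation, at least $c|S|-\lambda\out(S)$ vertices of every set $S$. Here $\out(S)$ is the weight of the arcs leaving $S$. One could expect the best selection to depend on how centrality is converted into utility, and the best selections of different sizes to be incompatible. Neither happens. One ranking maximizes, for all $i$ and $j$ together, the expected number of the $i$ most central vertices in the first $j$ positions (Theorem~\ref{thm:main}). The optimum is given by a minimum cut. The same ranking dominates every rule that is fair to sets with no outgoing arcs and whose expected selection moves by at most $\lambda$ per unit change in the weights.

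\textbf{2. Matching an oracle that knows the communities.} For example, take a $k$-regular undirected graph and $\lambda=1/(k\varphi)$. Let $C$ be any set with inner conductance at least $\varphi$ and outer conductance $\varphi_{\rm out}$. Then the top $c$-fraction of B-Rank contains the most central $c$-fraction of $C$, except for $(\varphi_{\rm out}/\varphi)|C|$ vertices in expectation (Theorem~\ref{thm:oracle}). Nothing is assumed about the rest of the graph. No algorithm can improve the constant $1$ in the general form of this bound (Proposition~\ref{prop:sharp}).

\textbf{3. From unbalancedness to communities.} In an undirected graph, we show that each well-connected community with a small boundary has a large subset that our flows never split. If two such communities have sufficiently different centrality distributions, the flows separate their subsets (Theorem~\ref{thm:communities}). Thus the bias of the initial centrality can itself be used for clustering. This needs only a constant ratio between inner and outer conductance, for any number of communities of any sizes.

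\textbf{4. A single permutation.} For out-degree $k=\omega(\log n)$, one random sample is nearly balanced on all sets at once (Theorem~\ref{thm:sample}). On a $\kappa$-edge-connected undirected graph, one permutation matches the optimal prioritization exactly, with balance parameter $(1+\eta)\lambda+O(\eta^{-2}\log n/\kappa)$. A term of order $\log(n/\kappa)/\kappa$ is sometimes unavoidable (Theorem~\ref{thm:permutation}).

\textbf{Comparison with existing work.} The guarantees for relative centrality in~\cite{MZ24,MBZ25} concern specific generative models. Fair ranking methods such as~\cite{CSV18,SJ18,TPT21} take the groups as input. The closest work without group labels is that of Papasotiropoulos, Skibski, Skowron and W\k{a}s~\cite{PSSW25}. They select a committee of a fixed size in which a cohesive group is represented by vertices reachable from it. In a strongly connected graph every vertex is reachable, so these axioms impose no constraint. Our guarantee concerns the group's own members and degrades linearly with its boundary. Our tools are classical, mainly the greedy algorithm for submodular functions~\cite{Edm70,Meg74} and lattice monotonicity~\cite{Top78}. Appendix~\ref{app:comp} gives further credit and comparisons.

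\section{Cut-balanced core ranking}

Let $G$ be a directed graph on a set $V$ of $n\ge2$ vertices, with $m$ arcs and weights $w\ge0$. Write $w(S,S')$ for the weight of the arcs from $S$ to $S'$, and put
\[
\out(S)=w(S,\bar S),\qquad \inn(S)=w(\bar S,S),\qquad \bar S=V\setminus S .
\]
We call $G$ undirected if $w$ is symmetric, and then write $\partial(S)=\out(S)=\inn(S)$.

We are also given an initial centrality, such as degree or PageRank. We use only the order $v_1\succ v_2\succ\dots\succ v_n$ that it induces, from most to least central, with ties broken arbitrarily. Let $A_i=\{v_1,\dots,v_i\}$.

A \emph{selection} is a vector $y\in[0,1]^V$, and $y(S)=\sum_{v\in S}y(v)$. For a random ranking, $T_j$ denotes the set of its first $j$ vertices, and $y_j(v)=\Pr[v\in T_j]$ is its $j$-th selection.

\begin{definition}[Cut-balancedness]\label{def:balanced}
Let $c\in[0,1]$ and $\lambda\ge0$. A selection $y$ is $(c,\lambda)$-balanced if $y(V)=cn$ and
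\[
y(S)\ \ge\ c|S|-\lambda\out(S)\qquad\text{for all }S\subseteq V .
\]
A random ranking is $\lambda$-balanced if $y_j$ is $(j/n,\lambda)$-balanced for every $j$.
\end{definition}

Taking complements gives the equivalent condition $y(S)\le c|S|+\lambda\inn(S)$. A uniformly random ranking is $0$-balanced but ignores centrality. Increasing $\lambda$ leaves more room to prioritize central vertices.

\paragraph{Why this definition.} Cut-balancedness is forced by two requirements that do not mention cuts of positive weight. Fix $V$ and the centrality order, and consider a rule that assigns a random ranking to each weight function $w$.

\begin{definition}[Proportional and stable rules]
A rule is \emph{proportional} if $y^w_j(S)\ge j|S|/n$ whenever no arc of positive weight leaves $S$. It is \emph{$\lambda$-stable} if $|y^w_j(S)-y^{w'}_j(S)|\le\lambda\|w-w'\|_1$ for all $w,w',j$ and $S$.
\end{definition}

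If we delete the arcs leaving $S$, proportionality gives $S$ its full share. Stability says that restoring them costs at most $\lambda\out(S)$. Hence every proportional, $\lambda$-stable rule is $\lambda$-balanced on every input.

\subsection{The optimal ranking}

\begin{algorithm}[ht]
\caption{BalancedRank (B-Rank)}
\begin{algorithmic}
\STATE \textbf{Input:} Weights $w$, centrality order $v_1\succ\dots\succ v_n$, parameter $\lambda$.
\FOR{$c\in\{0,1/n,\dots,1\}$}
\STATE Give every vertex $c$ units of mass and every arc $e$ capacity $\lambda w(e)$.
\STATE Route the mass so that the final holdings $x_c$ lie in $[0,1]^V$ and $\sum_i i\,x_c(v_i)$ is minimum.
\ENDFOR
\STATE $M(v,j)\gets x_{j/n}(v)-x_{(j-1)/n}(v)$ for $v\in V$ and $1\le j\le n$.
\STATE Write $M$ as a convex combination of permutation matrices.
\RETURN A permutation drawn from this combination.
\end{algorithmic}
\end{algorithm}

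\textbf{Description of B-Rank.} Each vertex owns an equal share of the top positions and passes it toward more central vertices. Inside a well-connected community the mass can reach the core. Little of it can cross a sparse cut, however central the vertices on the other side are. We define $x_c$ in the same way for every real $c\in[0,1]$.

The flow problems are solved separately, so it is not evident that $M$ is nonnegative. This is part of the main theorem. Define
\[
\OPT(c,i)=\min_{S\subseteq V}\big\{\,c|S|+\lambda\inn(S)+|A_i\setminus S|\,\big\}.
\]

\begin{theorem}[One ranking is optimal everywhere]\label{thm:main}
For every weighted directed graph, every centrality order and every $\lambda\ge0$, the following hold.

i) The matrix $M$ is doubly stochastic. B-Rank has selections $y_j=x_{j/n}$ and is $\lambda$-balanced.

ii) B-Rank satisfies $\mathbb E|T_j\cap A_i|=\OPT(j/n,i)$ for all $i$ and $j$. Every $(j/n,\lambda)$-balanced selection $y$ satisfies $y(A_i)\le\OPT(j/n,i)$.

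iii) B-Rank is proportional and $\lambda$-stable. No proportional, $\lambda$-stable rule has a larger value of $\mathbb E|T_j\cap A_i|$ for any input and any $i,j$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. By summation by parts, B-Rank maximizes the expected utility of every prefix among $\lambda$-balanced rankings, for every utility that increases with centrality. As $\lambda$ varies, $\OPT$ is the exact tradeoff curve of the given graph.

\paragraph{Running time.} Each $x_c$ is one minimum-cost flow. If $c$ and the capacities are rationals with a common denominator, and all the integers involved are polynomially bounded, this takes $(m+n)^{1+o(1)}$ time~\cite{CKL22}. The whole ranking takes polynomial time.

\section{Cores and communities in arbitrary graphs}

We now compare B-Rank with an oracle that knows the communities. The proofs for this section are in Appendix~\ref{app:communities}.

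\subsection{Matching the within-community percentile}

\begin{definition}[Inner expansion and the oracle]
The inner expansion of a nonempty set $C$ is
\[
h(C)=\min_{\emptyset\ne B\subsetneq C}\frac{w(B,C\setminus B)}{\min\{|B|,|C\setminus B|\}},
\]
with $h(C)=\infty$ if $|C|=1$. The oracle selection $o_{C,c}\in[0,1]^C$ has total mass $c|C|$ and fills the vertices of $C$ in decreasing order of centrality.
\end{definition}

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Let $G$ be a weighted directed graph and $\lambda>0$. For every $C$ with $h(C)\ge1/\lambda$ and every $c\in[0,1]$,
\[
\sum_{v\in C}\big(o_{C,c}(v)-x_c(v)\big)_+\le\lambda\out(C),
\qquad
\sum_{v\in C}\big(x_c(v)-o_{C,c}(v)\big)_+\le\lambda\inn(C).
\]
\end{theorem}

We call the first sum the \emph{deficit} on $C$. Its bound does not involve arcs that enter $C$ or avoid $C$. This suits $\mathsf{MCPC}$ graphs, where a core receives many arcs and sends out few. For instance, suppose that centralities within a core $C$ differ by at most $\gamma$, and that every arc from $C$ to a periphery drops in centrality by more than $\gamma$. Delete from $G$ all arcs that drop by more than $\gamma$. This leaves $h(C)$ unchanged, and only inter-core arcs remain in $\out(C)$. The deficit is then bounded in terms of these arcs alone, however the peripheries are connected.

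\begin{proposition}[The bound is sharp]\label{prop:sharp}
Let $\lambda>0$, let $p,s\ge1$ be integers, and put $n=p+s$ and $c=p/n$. There are an undirected weighted graph, a centrality order and a set $C$ of size $s$ with $h(V),h(C)\ge1/\lambda$ and $\lambda\partial(C)=p$, such that the following holds. For every selection of total mass $cn$, the deficits on $V$ and on $C$ sum to at least $(s/n)\lambda\partial(C)$.
\end{proposition}

Since $\partial(V)=0$ and $s/n$ can be arbitrarily close to $1$, no algorithm achieves the deficit bound with a constant smaller than $1$. The example also allows $h(C)$ to be arbitrarily large. Hence no algorithm has deficit $O(\partial(C)/h(C))$ on all sets at once. Nested communities can make conflicting demands, and $\lambda$ chooses the resolution.

\subsection{Recovering the communities}

In this subsection $G$ is undirected and $\lambda>0$.

\begin{definition}
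Put $\eps(C)=\lambda\partial(C)/|C|$. A nonempty set $C$ is a \emph{$\lambda$-community} if $h(C)\ge2/\lambda$ and $\eps(C)<1/5$. The Kolmogorov distance between the centrality distributions of $C$ and $C'$ is
\[
\Delta(C,C')=\max_i\left|\frac{|C\cap A_i|}{|C|}-\frac{|C'\cap A_i|}{|C'|}\right| .
\]
\end{definition}

In a $k$-regular graph, the inner and outer conductances are $h(C)/k$ and $\partial(C)/(k|C|)$. For $\lambda=2/(k\varphi)$, a $\lambda$-community is a set with inner conductance at least $\varphi$ and outer conductance below $\varphi/10$.

The \emph{residual graph} of a flow $f$ has an arc from $u$ to $v$ if $f(u,v)<\lambda w(u,v)$ or $f(v,u)>0$. Fix an integer $q\ge2$. For each $c\in\{1/q,\dots,(q-1)/q\}$, take a flow that produces $x_c$ and partition $V$ into the strongly connected components of its residual graph. Let $\Pi_q$ be the common refinement of these partitions. Computing it takes $q-1$ minimum-cost flows.

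\begin{theorem}[Unbalancedness reveals communities]\label{thm:communities}
Every $\lambda$-community $C$ has a subset $K(C)$ with $|K(C)|\ge(1-\eps(C))|C|$, not depending on the centrality order, with the following properties.

i) With probability one, B-Rank orders $K(C)$ exactly by centrality, and for every $j$,
\[
\sum_{v\in C}\big|\mathbf 1[v\in T_j]-o_{C,j/n}(v)\big|\ \le\ 2\lambda\partial(C)+1 .
\]

ii) $K(C)$ lies in one part of $\Pi_q$. If $C'$ is a $\lambda$-community with $\Delta(C,C')>2\eps(C)+2\eps(C')+1/q$, then $K(C)$ and $K(C')$ lie in different parts.

iii) If $w(\{v\},\bar C)<1/\lambda$ for every $v\in C$, then $K(C)=C$.
\end{theorem}

Suppose that $V$ is partitioned into $\lambda$-communities $V_1,\dots,V_z$ and that every pair satisfies the inequality in (ii). Then distinct parts of $\Pi_q$ contain at least a $1-\eps(V_\ell)$ fraction of each $V_\ell$. If the condition in (iii) also holds for each community, $\Pi_q$ is exactly the hidden partition. The algorithm is not told $z$ or the sizes.

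Part (i) needs no separation of the centrality distributions. It gives the following bounds in the two metrics of~\cite{MZ24}. The AUROC is the fraction of core-periphery pairs in which the core vertex comes first. The balancedness $\mathcal B_c$ is the smallest fraction of a core contained in $T_{cn}$, divided by the largest such fraction, with $0/0=0$.

\begin{corollary}\label{cor:metrics}
Let $V$ be partitioned into $\lambda$-communities $V_1,\dots,V_z$. Suppose that, for a common $\rho\in(0,1)$, the core of each $V_\ell$ consists of its $\rho|V_\ell|$ most central vertices. Put $\delta=\max_\ell\big(2\eps(V_\ell)+1/|V_\ell|\big)$. With probability one, B-Rank satisfies
\[
\mathrm{AUROC}\ge1-\frac{\delta}{2\rho(1-\rho)},
\qquad
\mathcal B_c\ge1-\frac{2\delta}{\min\{c,\rho\}}\quad\text{for all }c\in\{1/n,\dots,1\}.
\]
\end{corollary}

Here the periphery of one community may be more central than the core of another.

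\section{Balancedness of a single permutation}

Definition~\ref{def:balanced} holds in expectation, and Theorem~\ref{thm:communities} holds for every outcome but only on communities. We now ask for one permutation that is balanced on all sets. The proofs are in Appendix~\ref{app:permutation}.

The exact version of this problem is hard. A cubic graph has a $(1/2,1/4)$-balanced selection in $\{0,1\}^V$ if and only if it is $3$-edge-colorable. This is Jaeger's theorem on balanced valuations~\cite{Jae76} in our notation, and deciding it is NP-complete~\cite{Hol81}. We therefore allow some slack. For $k$-nearest-neighbor graphs with $k=\omega(\log n)$, independent sampling is enough.

\begin{theorem}[Large out-degree]\label{thm:sample}
Let $G$ be a simple unweighted directed graph in which every out-degree is $k\ge2\ln n$. Draw $U_v\in\{1,\dots,n\}$ independently with $\Pr[U_v\le j]=x_{j/n}(v)$, and rank by increasing $U_v$. With probability at least $1-4/n^2$, the prefixes $T'_j=\{v:U_v\le j\}$ satisfy, for all $S$, $i$ and $j$,
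\[
\Big||T'_j\cap S|-\tfrac jn|S|\Big|\le\Big(\lambda+\tfrac2k\Big)\big(\inn(S)+\out(S)\big)+\sqrt{\tfrac{2\ln n}{k}}\,|S|
\]
and $|T'_j\cap A_i|\ge\OPT(j/n,i)-\sqrt{2i\ln n}$.
\end{theorem}

The next theorem has no term proportional to $|S|$ and no loss in prioritization. For an edge $e$ of a connected undirected graph, let $\kappa(e)$ be the minimum weight of a cut separating its endpoints. Let $\partial^*(S)$ be the sum of $w(e)/\kappa(e)$ over the edges between $S$ and $\bar S$. If every cut has weight at least $\kappa$, then $\partial^*(S)\le\partial(S)/\kappa$.

\begin{theorem}[The cost of determinism]\label{thm:permutation}
There are absolute constants $C_1,c_0>0$ with the following properties.

i) Let $G$ be connected and undirected, $\lambda\ge0$ and $\eta\in(0,1]$. There is a permutation whose prefixes satisfy, for all $S$, $i$ and $j$,
\[
\Big||T_j\cap S|-\tfrac jn|S|\Big|\le(1+\eta)\lambda\,\partial(S)+\frac{C_1\ln n}{\eta^2}\,\partial^*(S),
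\qquad
|T_j\cap A_i|\ge\OPT(j/n,i).
\]
A randomized polynomial-time algorithm finds it with probability at least $1/2$.

ii) For all integers $\kappa\ge1$ and $N\ge2$, there is a simple $\kappa$-edge-connected graph on $n=N(\kappa+1)$ vertices on which every permutation has $\big||T_j\cap S|-\frac jn|S|\big|\ge c_0\ln N-1$ for some $j$ and some $S$ with $\partial(S)=\kappa$.
\end{theorem}

\section{Conclusion}

For cut-balancedness, the tradeoff between balancedness and core prioritization has an exact solution on every graph, and one ranking attains it at every prefix. We end with some limitations and open questions.

\begin{enumerate}
\item The two-sided guarantees count every boundary edge of a community, including those at its periphery. They are informative when outer conductance is small compared with inner conductance. The theorems apply to any reweighting or induced subgraph, but we do not know the best way to discount peripheral edges.
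\item The errors are additive, so they say little about very short prefixes. Proposition~\ref{prop:sharp} shows that this is unavoidable in general. Which assumptions on the cores give multiplicative guarantees?
\item Our results are theoretical. How to choose $\lambda$ from data, and how B-Rank performs on single-cell graphs, remain to be studied.
\item One prefix takes almost-linear time. Can the whole ranking be sampled in almost-linear time?
\end{enumerate}

\appendix

\section{Structure of the optimal selections}\label{app:main}

\subsection{Preliminary lemmas}

We work with arbitrary arc capacities $\capa\ge0$ and arbitrary initial masses $b\in[0,1]^V$, because Appendix~\ref{app:permutation} needs this generality. A selection $y$ is \emph{$b$-feasible} if $y(V)=b(V)$ and $y(S)\le b(S)+\capa(\bar S,S)$ for all $S$.

\begin{fact}[Gale~\cite{Gal57}]\label{fact:gale}
A selection $y$ is $b$-feasible if and only if there is a flow $0\le f\le\capa$ whose net inflow at each vertex $v$ is $y(v)-b(v)$.
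\end{fact}

We say that such a flow \emph{realizes} $y$. Define
\[
\Phi(b,A,S)=b(S)+\capa(\bar S,S)+|A\setminus S|,\qquad g(b,A)=\min_S\Phi(b,A,S),
\]
and $x_b(v_i)=g(b,A_i)-g(b,A_{i-1})$, where $A_0=\emptyset$.

\begin{lemma}\label{lem:greedy}
(a) The vector $x_b$ is a $b$-feasible selection.

(b) Every $b$-feasible $y$ satisfies $y(A_i)\le g(b,A_i)=x_b(A_i)$ for all $i$.

(c) If $b\le b'$ coordinatewise, then $x_b\le x_{b'}$ coordinatewise.

(d) If $b$ and $\capa$ are integral, then $x_b\in\{0,1\}^V$.
\end{lemma}

\begin{proof}
Let $b\le b'$. We claim that for all sets $A,A',S,S'$,
\[
\Phi(b,A,S)+\Phi(b',A',S')\ge\Phi(b,A\cup A',S\cup S')+\Phi(b',A\cap A',S\cap S').
\]
We compare the three terms separately. For the first, the left side minus the right side is $(b'-b)(S'\setminus S)\ge0$. The second is submodularity of directed cuts. The third is a sum over vertices of the function $(a,s)\mapsto a(1-s)$ on $\{0,1\}^2$. This function is submodular, since the only incomparable pair, $(1,0)$ and $(0,1)$, gives $1\ge0$. Choosing $S$ and $S'$ to be minimizers, we obtain
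\begin{equation}\label{eq:four}
g(b,A)+g(b',A')\ge g(b,A\cup A')+g(b',A\cap A').
\end{equation}
Taking $A=A_{i-1}$ and $A'=A_i$ proves (c). Taking $b=b'$ shows that $g(b,\cdot)$ is submodular.

Adding a vertex to $A$ raises each $\Phi(b,A,S)$ by $0$ or $1$, so $x_b\in[0,1]^V$. This gives (d), since $g$ is then integer-valued. We have $g(b,\emptyset)=0$, so $x_b(A_i)=g(b,A_i)$. Also $g(b,V)=b(V)$, because $b(S)+|\bar S|\ge b(V)$ and $\Phi(b,V,V)=b(V)$. Hence $x_b(V)=b(V)$.

For $v_i\in S$, submodularity gives $x_b(v_i)\le g(b,S\cap A_i)-g(b,S\cap A_{i-1})$. Summing over $v_i\in S$,
\[
x_b(S)\le g(b,S)\le\Phi(b,S,S)=b(S)+\capa(\bar S,S).
\]
This proves (a). Finally, a $b$-feasible $y$ satisfies $y(A_i)\le y(S)+|A_i\setminus S|\le\Phi(b,A_i,S)$ for every $S$, which proves (b).
\end{proof}

Now let $\capa=\lambda w$ and let $b$ be the constant $c$. Then $b$-feasible means $(c,\lambda)$-balanced. Since
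\[
\sum_i i\,y(v_i)=n\,y(V)-\sum_{i<n}y(A_i),
\]
Lemma~\ref{lem:greedy}(b) and Fact~\ref{fact:gale} show that $x_b$ is the unique optimal vector of holdings in B-Rank. That is, $x_b=x_c$ and $g(b,A_i)=\OPT(c,i)$.

\begin{lemma}[Exchange]\label{lem:exchange}
Let $f$ realize $x_c$, and suppose that its residual graph has a path from $v$ to $u\ne v$. If $x_c(v)>0$ and $x_c(u)<1$, then $v\succ u$.
\end{lemma}

\begin{proof}
Otherwise $u=v_i$ and $v\notin A_i$ for some $i$. Pushing a small amount along the path gives a feasible selection with more mass on $A_i$. This contradicts Lemma~\ref{lem:greedy}(b).
\end{proof}

Next we compare two weight functions $w'\le w$ at the same $c$. Let $f$ and $f'$ realize their optimal selections $x$ and $x'$. Consider $f-f'$, and reverse each arc on which it is negative. The result is a nonnegative flow with net inflow $x-x'$. Decompose it into cycles and simple paths. The paths starting at $u$ have total value $(x'(u)-x(u))_+$, and those ending at $v$ have total value $(x(v)-x'(v))_+$. We call them \emph{difference paths}.

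An arc $e$ is \emph{blocked} if $f(e)>f'(e)=\lambda w'(e)$. A blocked arc has $w'(e)<w(e)$. The paths through it have total value at most $f(e)-f'(e)\le\lambda(w(e)-w'(e))$.

\begin{lemma}[Comparison]\label{lem:compare}
Every difference path uses a blocked arc.
\end{lemma}

\begin{proof}
Suppose that a path from $u$ to $v$ uses none. An arc that it uses forward has $f(e)>f'(e)$ and is not blocked, so $f'(e)<\lambda w'(e)$. An arc that it uses backward has $f'(e)>f(e)\ge0$. Thus the path lies in the residual graph of $f'$. We have $x'(u)>x(u)\ge0$ and $x'(v)<x(v)\le1$, so Lemma~\ref{lem:exchange} gives $u\succ v$.

An arc used forward also has $f(e)>0$, and an arc used backward has $f(e)<f'(e)\le\lambda w(e)$. Thus the reversed path lies in the residual graph of $f$. Since $x(v)>0$ and $x(u)<1$, Lemma~\ref{lem:exchange} gives $v\succ u$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

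Lemma~\ref{lem:greedy}(c) shows that $M\ge0$. Its columns sum to one because $x_{j/n}(V)=j$. Its rows sum to one because $x_0$ is identically $0$ and $x_1$ is identically $1$. By the Birkhoff--von Neumann theorem, $M$ is a convex combination of permutation matrices. The resulting ranking has $\Pr[v\in T_j]=\sum_{l\le j}M(v,l)=x_{j/n}(v)$. Parts (i) and (ii) now follow from Lemma~\ref{lem:greedy}(a) and (b).

Balancedness implies proportionality. For $w'\le w$, Lemma~\ref{lem:compare} bounds the total value of the difference paths by $\lambda\|w-w'\|_1$. This total equals both $\sum_v(x'(v)-x(v))_+$ and $\sum_v(x(v)-x'(v))_+$, so it bounds $|x(S)-x'(S)|$ for every $S$. For general $w$ and $w'$, compare each with their pointwise minimum and add the two bounds. Hence B-Rank is $\lambda$-stable.

We saw in Section~2 that every proportional, $\lambda$-stable rule is $\lambda$-balanced. The last claim of (iii) therefore follows from (ii). \qed

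\section{Results on cores and communities}\label{app:communities}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Obtain $w'$ from $w$ by deleting all arcs between $C$ and $\bar C$, in both directions. Write $o=o_{C,c}$, and let $x$ and $x'$ be the optimal selections for $w$ and $w'$.

We first show that $x'=o$ on $C$. For $B\subseteq C$ we have $o(B)-c|B|\le|B|$, and also
\[
o(B)-c|B|=c|C\setminus B|-o(C\setminus B)\le|C\setminus B| .
\]
Since $h(C)\ge1/\lambda$, it follows that $o(B)\le c|B|+\lambda w(C\setminus B,B)$. By Fact~\ref{fact:gale}, a flow inside $C$ realizes $o$. Under $w'$ the flow problems on $C$ and $\bar C$ are independent. Moreover $o$ is the unique vector of minimum cost among all vectors in $[0,1]^C$ of mass $c|C|$. Hence $x'=o$ on $C$.

Now apply Lemma~\ref{lem:compare}. Every blocked arc joins $C$ and $\bar C$, so every difference path uses such a crossing arc. On crossing arcs $f'=0$. They are therefore used only forward, and arc $e$ carries total value at most $\lambda w(e)$.

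For a path starting in $C$, the first crossing arc leaves $C$. So these paths have total value at most $\lambda\out(C)$, and that total is $\sum_{v\in C}(o(v)-x(v))_+$. For a path ending in $C$, the last crossing arc enters $C$. This gives the second bound. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $C$ be a clique on $s$ vertices whose edges have any common weight at least $(p+1)/\lambda$. Attach $p$ leaves to it, each by one edge of weight $1/\lambda$, and make the leaves the most central vertices. Then $h(C)\ge1/\lambda$ and $\lambda\partial(C)=p$.

Consider a cut of $V$. If it does not split $C$, one side $B$ consists of leaves, and $\lambda\partial(B)=|B|$. Otherwise one side $B$ contains $t$ vertices of $C$ with $1\le t<s$, and $\lambda\partial(B)\ge(p+1)t\ge t+p\ge|B|$. Hence $h(V)\ge1/\lambda$.

The oracle for $V$ selects exactly the leaves. So a selection $y$ of mass $p$ has deficit $y(C)$ on $V$. Its deficit on $C$ is at least $cs-y(C)$. The sum is at least $cs=(s/n)p$. \qed

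\subsection{Proof of Theorem~\ref{thm:communities}}

A \emph{weak split} of a set $K$ is a partition into nonempty sets $B$ and $B'$ such that
\[
\lambda w(B,B')\le|B|+\lambda w(B,\bar K)
\quad\text{and}\quad
\lambda w(B,B')\le|B'|+\lambda w(B',\bar K).
\]
We call $K$ \emph{rigid} if it has no weak split.

\begin{lemma}\label{lem:rigid}
For every $c$ and every flow realizing $x_c$, a rigid set lies in one strongly connected component of the residual graph.
\end{lemma}

\begin{proof}
Suppose that some vertex of $K$ cannot reach $u\in K$. Let $S$ be the set of vertices that can reach $u$. Then $B=K\cap S$ and $B'=K\setminus S$ are nonempty. No residual arc enters $S$, so the arcs from $B'$ to $B$ are saturated and the arcs from $B$ to $B'$ carry no flow. Computing the net inflow to $B$ and the net outflow from $B'$ gives
\begin{align*}
\lambda w(B,B')-\lambda w(B,\bar K)&\le x_c(B)-c|B|\le|B|,\\
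\lambda w(B,B')-\lambda w(B',\bar K)&\le c|B'|-x_c(B')\le|B'|.
\end{align*}
Thus $K$ has a weak split.
\end{proof}

\begin{lemma}\label{lem:prune}
Every $\lambda$-community $C$ contains a rigid set $K$ with $|C\setminus K|\le\lambda\partial(C)$.
\end{lemma}

\begin{proof}
Write $\eps=\eps(C)$. Start with $K=C$. While $K$ has a weak split, remove its smaller side $B$. Each step changes $\lambda\partial(K)$ by $\lambda w(B,B')-\lambda w(B,\bar K)\le|B|$. So, with $R=C\setminus K$, we always have
\[
2\min\{|R|,|K|\}\le\lambda w(R,K)\le\lambda\partial(K)\le\eps|C|+|R| .
\]
If $|R|\le|K|$, this gives $|R|\le\eps|C|$. Otherwise it gives $|R|\ge(2-\eps)|C|/3$.

A step removes at most half of $K$. If $|R|\le\eps|C|$ before the step, then $|R|\le(1+\eps)|C|/2$ after it. Since $\eps<1/5$, this is less than $(2-\eps)|C|/3$. By induction $|R|\le\eps|C|$ throughout, and the process ends at a rigid set.
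\end{proof}

Let $K=K(C)$ be the set produced by this process. It does not depend on the centrality order.

\emph{Part (i).} Let $u\succ v$ lie in $K$. By Lemmas~\ref{lem:rigid} and~\ref{lem:exchange}, for every $c$ either $x_c(u)=1$ or $x_c(v)=0$. Hence the event that $v\in T_j$ and $u\notin T_j$ has probability zero for every $j$, and $u$ precedes $v$.

Fix $c=j/n$ and write $o=o_{C,c}$. The same alternative shows that $x_c$ has at most one fractional entry on $K$. Therefore $\big||T_j\cap K|-x_c(K)\big|\le1$ with probability one. Theorem~\ref{thm:oracle} gives $|x_c(K)-o(K)|\le\lambda\partial(C)$.

On $K$, both $\mathbf 1_{T_j}$ and $o$ fill the vertices in decreasing order of centrality. One of them therefore dominates the other, and their $\ell_1$ distance is the difference of their masses. This is at most $\lambda\partial(C)+1$. The vertices of $C\setminus K$ add at most $\lambda\partial(C)$.

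\emph{Part (ii).} The first statement is Lemma~\ref{lem:rigid}. For the second, write $K'=K(C')$, $\eps=\eps(C)$ and $\eps'=\eps(C')$. After exchanging $C$ and $C'$ if necessary, there is an $i$ such that $p=|C\cap A_i|/|C|$ and $p'=|C'\cap A_i|/|C'|$ satisfy $p-p'>2\eps+2\eps'+1/q$. Hence some $c\in\{1/q,\dots,(q-1)/q\}$ satisfies $p'+2\eps'<c<p-2\eps$. Balancedness and Lemma~\ref{lem:prune} give
\begin{align*}
x_c(K)&\le x_c(C)\le(c+\eps)|C|<(p-\eps)|C|\le|K\cap A_i|,\\
x_c(K')&\ge x_c(C')-\eps'|C'|\ge(c-2\eps')|C'|>p'|C'|\ge|K'\cap A_i| .
\end{align*}
So there is $u\in K\cap A_i$ with $x_c(u)<1$, and $v\in K'\setminus A_i$ with $x_c(v)>0$. Since $u\succ v$, Lemma~\ref{lem:exchange} shows that there is no residual path from $v$ to $u$. They lie in different parts of $\Pi_q$.

\emph{Part (iii).} If $B$ is the smaller side of a partition of $C$ into nonempty sets, then $\lambda w(B,C\setminus B)\ge2|B|>|B|+\lambda w(B,\bar C)$. So $C$ is rigid and nothing is removed. \qed

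\subsection{Proof of Corollary~\ref{cor:metrics}}

Put $\mu=\min\{c,\rho\}$. The oracle for $V_\ell$ places mass $\mu|V_\ell|$ on its core. By Theorem~\ref{thm:communities}(i), the fraction of each core contained in $T_{cn}$ lies between $(\mu-\delta)/\rho$ and $(\mu+\delta)/\rho$. Hence $\mathcal B_c\ge(\mu-\delta)/(\mu+\delta)\ge1-2\delta/\mu$.

The set $T_{\rho n}$ and the union of the cores have equal size and differ in at most $\delta n$ vertices. So $T_{\rho n}$ misses at most $\delta n/2$ core vertices and contains at most $\delta n/2$ periphery vertices. Every wrongly ordered pair contains one of these vertices. The fraction of such pairs is at most $\frac{\delta}{2\rho}+\frac{\delta}{2(1-\rho)}=\frac{\delta}{2\rho(1-\rho)}$. \qed

\section{Results on a single permutation}\label{app:permutation}

\subsection{Proof of Theorem~\ref{thm:sample}}

For a fixed $j$, the errors $\xi(v)=\mathbf 1[v\in T'_j]-x_{j/n}(v)$ are independent, have mean zero, and lie in intervals of length one. Let $d_u$ be the in-degree of $u$, and put $r(u)=\frac1k\sum_{v\to u}\xi(v)$. By Hoeffding's inequality, each of the bounds
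\[
|r(u)|\le\frac{\sqrt{2d_u\ln n}}{k},\qquad|\xi(A_i)|\le\sqrt{2i\ln n}
\]
fails with probability at most $2n^{-4}$. With probability at least $1-4/n^2$ they hold for all $u$, $i$ and $j$. The second bound gives the claim about $A_i$.

Every out-degree is $k$, so only arcs between $S$ and $\bar S$ contribute to $r(S)-\xi(S)$. Hence $|r(S)-\xi(S)|\le(\inn(S)+\out(S))/k$. Next, $\sqrt{d_u}\le(k+d_u)/(2\sqrt k)$ and $\sum_{u\in S}d_u\le k|S|+\inn(S)$. Therefore
\[
|r(S)|\le\sqrt{\frac{2\ln n}{k}}\Big(|S|+\frac{\inn(S)}{2k}\Big)\le\sqrt{\frac{2\ln n}{k}}\,|S|+\frac{\inn(S)}{2k}.
\]
Adding the bound $|x_{j/n}(S)-\frac jn|S||\le\lambda(\inn(S)+\out(S))$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:permutation}}

We use three published results.

\begin{fact}[Karger~\cite{Kar99}]\label{fact:karger}
There is an absolute constant $C_0\ge3$ such that the following holds for $\delta\in(0,1/2]$. Suppose that every cut of an undirected weighted graph on $n\ge2$ vertices has weight at least $C_0\delta^{-2}\ln n$. Round each edge weight independently up or down to an adjacent integer, preserving its mean. With probability at least $3/4$, every cut changes by a factor in $[1-\delta,1+\delta]$.
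\end{fact}

This is the cut sampling theorem applied to a multigraph in which the integer part of each weight is kept with probability one.

\begin{fact}[Nash-Williams~\cite{NW61}]\label{fact:trees}
A $2L$-edge-connected multigraph has $L$ edge-disjoint spanning trees.
\end{fact}

\begin{fact}[Schmidt~\cite{Sch72}]\label{fact:schmidt}
There is an absolute constant $c_0>0$ such that, for all $z_1,\dots,z_N\in[0,1)$, some $j\le N$ and $\alpha\in[0,1]$ satisfy $\big|\#\{l\le j:z_l<\alpha\}-j\alpha\big|\ge c_0\ln N$.
\end{fact}

Put $w^*(e)=w(e)/\kappa(e)$. Every edge crossing a nontrivial cut $S$ has $\kappa(e)\le\partial(S)$, so $\partial^*(S)\ge1$.

The plan is to construct a balanced permutation that ignores centrality, and then use its prefixes as integral initial masses in Lemma~\ref{lem:greedy}. The first step is a recursive halving in the style of the van der Corput sequence. Using a different spanning tree at each level avoids a second logarithmic factor.

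\begin{lemma}[A reference permutation]\label{lem:reference}
There is a permutation whose prefixes $R_j$ satisfy
\[
\Big||R_j\cap S|-\tfrac jn|S|\Big|\le18C_0\ln n\cdot\partial^*(S)\qquad\text{for all $S$ and $j$.}
\]
\end{lemma}

\begin{proof}
Let $L=\lceil\log_2n\rceil\le3\ln n$. Apply Fact~\ref{fact:karger} with $\delta=1/2$ to the weights $(4C_0\ln n)w^*$. We obtain a multigraph $H_0$ in which every nontrivial cut satisfies
\[
2L\le2C_0\ln n\le\partial_{H_0}(S)\le6C_0\ln n\cdot\partial^*(S).
\]
By Fact~\ref{fact:trees}, it has edge-disjoint spanning trees $\Gamma_1,\dots,\Gamma_L$.

Start with the single block $V$ at level $0$. For $l=1,\dots,L$, list each block $W$ of level $l-1$ in a depth-first preorder of $\Gamma_l$, and deal its vertices alternately into two children $W_0$ and $W_1$. Empty blocks are allowed. The blocks of level $L$ have at most one vertex. Reading them from left to right defines the permutation.

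Fix $\emptyset\ne S\ne V$, the other cases being trivial. Put $t_l=\partial_{\Gamma_l}(S)\ge1$ and $D(W)=|W\cap S|-|W||S|/n$. A depth-first traversal uses each tree edge twice, so membership in $S$ changes at most $2t_l$ times along the preorder. Thus $S$ is a union of at most $t_l+1$ intervals of this order. Each interval contributes at most one to $\big||W_0\cap S|-|W_1\cap S|\big|$. The sizes of $W_0$ and $W_1$ differ by at most one, so
\[
|D(W_0)-D(W_1)|\le t_l+2\le3t_l,\qquad D(W_0)+D(W_1)=D(W).
\]
Let $D_l$ be the maximum of $|D|$ over the blocks of level $l$. Then $D_0=0$ and $D_l\le(D_{l-1}+3t_l)/2$. Summing over $l$ gives
\[
\sum_{l=1}^LD_l\le3\sum_{l=1}^Lt_l\le3\partial_{H_0}(S).
\]
Every proper prefix is a disjoint union of at most one block from each of the levels $1,\dots,L$. Since $D$ is additive and $D(V)=0$, the lemma follows.
\end{proof}

\emph{Part (i).} Put $\delta=\eta/3$ and $\mu=18C_0\delta^{-2}\ln n$. Apply Fact~\ref{fact:karger} to the weights $(\lambda w+\mu w^*)/(1-\delta)$, whose cuts all have weight at least $\mu$. Since $(1+\delta)/(1-\delta)\le1+\eta$, we obtain a graph $H$ with integer weights such that
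\[
\lambda\partial(S)+\mu\partial^*(S)\le\partial_H(S)\le(1+\eta)\big(\lambda\partial(S)+\mu\partial^*(S)\big)\qquad\text{for all }S.
\]
Apply Lemma~\ref{lem:greedy} with the weights of $H$ as capacities in both directions, and with $b_j=\mathbf 1_{R_j}$. By (a) and (d), $x_{b_j}$ is the indicator of a set $T_j$ of size $j$. By (c), $T_1\subset T_2\subset\dots\subset T_n$. So these sets are the prefixes of a permutation.

Feasibility for $S$ and $\bar S$ gives $\big||T_j\cap S|-|R_j\cap S|\big|\le\partial_H(S)$. The error in Lemma~\ref{lem:reference} is at most $\mu\partial^*(S)$. Therefore
\[
\Big||T_j\cap S|-\tfrac jn|S|\Big|\le(1+\eta)\lambda\partial(S)+3\mu\partial^*(S).
\]
This is the first claim, with $C_1=486C_0$. For the second, Lemma~\ref{lem:greedy}(b) gives
\begin{align*}
|T_j\cap A_i|&=\min_S\big\{|R_j\cap S|+\partial_H(S)+|A_i\setminus S|\big\}\\
&\ge\min_S\big\{\tfrac jn|S|+\lambda\partial(S)+|A_i\setminus S|\big\}=\OPT(j/n,i).
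\end{align*}
The two roundings both succeed with probability at least $1/2$. The remaining steps are minimum cuts and a spanning tree packing, which take polynomial time.

\emph{Part (ii).} Take cliques $Q_1,\dots,Q_N$ of size $\kappa+1$, and join each consecutive pair by a matching of $\kappa$ edges. Every cut splits a clique or contains a whole matching, so the graph is $\kappa$-edge-connected. The sets $S_t=Q_1\cup\dots\cup Q_t$ have $|S_t|/n=t/N$, and $\partial(S_t)=\kappa$ for $0<t<N$.

Given a permutation, put $z_l=(t-1)/N$ if its $l$-th vertex lies in $Q_t$. Take $j\le N$ and $\alpha$ from Fact~\ref{fact:schmidt}, and let $t=\lceil\alpha N\rceil$. Then $\#\{l\le j:z_l<\alpha\}=|T_j\cap S_t|$ and $|jt/N-j\alpha|\le1$. So the imbalance of $T_j$ on $S_t$ is at least $c_0\ln N-1$. If this number is positive, then $0<t<N$, because $\emptyset$ and $V$ have no imbalance. Otherwise the claim holds trivially with $S_1$. \qed

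\section{More comparisons with existing work}\label{app:comp}

\paragraph{Local relative centralities.} A score that depends only on the centrality values within a fixed distance $r$ cannot satisfy Theorem~\ref{thm:oracle} for all $\lambda$. Take two disjoint paths, with centralities $1,\dots,2s$ along one and $s+1,\dots,3s$ along the other. There are $s-O(r)$ pairs of vertices, one from each path, with identical neighborhoods and hence equal scores. At $c=1/2$ the oracles select exactly one vertex of each pair. If ties are broken uniformly at random, each pair contributes one to the expected error. B-Rank with $\lambda\ge s$ makes no error here.

\paragraph{Submodular optimization and quantile regression.} For one value of $c$, Lemma~\ref{lem:greedy}(a) and (b) are an instance of Edmonds' greedy algorithm~\cite{Edm70}, which Megiddo~\cite{Meg74} applied to flows. Inequality~\eqref{eq:four} uses the lattice method of Topkis~\cite{Top78}. In undirected graphs, the dual of our flow problem is quantile regression with a total variation penalty, which has been studied on nearest-neighbor graphs~\cite{YM21}. Gibbs, Cherian and Cand\`es~\cite{GCC23} derive coverage guarantees for large classes of groups from the optimality conditions of penalized quantile regression, and balancedness at one value of $c$ is a statement of this kind. Sampling a fair ranking from a doubly stochastic matrix appears in~\cite{SJ18}. Our contribution is to combine these ideas into one ranking that is optimal at all prefixes, and to prove its stability, its oracle and recovery guarantees, and its deterministic version.

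\paragraph{Clustering.} Spectral guarantees such as~\cite{PSZ15,GKL21} require the outer conductance to be small compared with a spectral gap, or with the square of the inner conductance. Theorem~\ref{thm:communities} needs only a constant ratio of the conductances. In exchange it assumes that the centrality distributions differ, and it does not separate communities with equal distributions. Related results use flows to improve a seed set that overlaps one target cluster~\cite{AL08,OZ14}, use total variation to recover a piecewise constant signal~\cite{SRS12}, or use independent noisy labels~\cite{FKK25}. The last of these also discusses vertices of ambiguous membership, as in Proposition~\ref{prop:sharp}. Lemma~\ref{lem:prune} is a variant of expander trimming~\cite{SW19}.

\end{document}
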